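# The Computational Price of Automatic Bandwidth Selection for Additive Models

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62G08; secondary 68Q17.

*Key words and phrases:* additive model, backfitting, bandwidth selection, concurvity, computational lower bound.

## Abstract

An additive model with $D$ covariates has $D$ bandwidths, and plug-in rules are designed to avoid searching over them. This article determines the cost of avoiding that search when the design is arbitrary. For additive cubic smoothing splines with Gaussian errors of known variance, exhaustive search attains on every design the error rate that the plug-in formula gives for independent covariates. A convex program comes within a factor $O(D^{3/5})$ of this rate in polynomial time. Assuming that $k$-Clique has no randomized fixed-parameter algorithm, we prove that no polynomial-time selector can lower the exponent $3/5$. Under the same assumption, for any $\delta>0$, no such selector comes within a factor $D^{1-\delta}$ of the smallest mean average squared error on all designs, either for splines or for local linear backfitting. A polynomial loss persists on gridded designs with pairwise dependence at most $D^{-1+\delta}$. When that dependence is at most $1/(2D)$, splines attain the plug-in rate in polynomial time.

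## 1 Introduction

In the additive model

$$Y_i=\alpha+m_1(X_{1i})+\dots+m_D(X_{Di})+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

each component is usually fitted by a univariate smoother inside the backfitting algorithm of Buja *et al.* [7]. Components of different curvature need different bandwidths. Minimizing a criterion such as cross-validation then means solving a nonconvex problem in $D$ variables, by a grid search or by a local method (Gu and Wahba [12]).

Opsomer and Ruppert [21] proposed a plug-in rule that replaces this search by three model fits. It takes $h_d$ proportional to $\theta_d^{-1/5}$, where $\theta_d$ measures the curvature of $m_d$. Their theory for $D>2$ assumes independent covariates, and their simulations suggest that dependence matters little. Mammen and Park [20] justified selectors for smooth backfitting under dependence, with $D$ fixed. Neither paper settles whether a method can be both fast and insensitive to dependence when $D$ is large, which is when speed matters most.

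For a single smoothing parameter, tuning costs very little (Kneip [16], Bellec and Yang [2]). With several components, the fast rates of Koltchinskii and Yuan [17], van de Geer and Muro [24] and Tan and Zhang [22] involve incoherence or compatibility conditions. The closest lower bounds concern sparse linear problems. Zhang *et al.* [25] and Lin *et al.* [18] show, under complexity assumptions, that efficient sparse estimators must pay for ill-conditioning. Foster *et al.* [10] and Bhattiprolu *et al.* [4] prove that sparse solutions are hard to approximate. These results do not identify the best rate of a polynomial-time bandwidth selector.

This article has two aims: (1) to find that rate for arbitrary designs, and (2) to find how much dependence is needed before it differs from the rate of exhaustive search. The answer is expressed through power means of the curvatures. For splines with known Gaussian noise level, exhaustive search attains the rate given by the mean of order $1/5$, and a common bandwidth attains that given by the arithmetic mean. Polynomial time attains order $1/2$. Our main result is that, under a standard assumption on $k$-Clique, this last guarantee cannot be improved by any power of $D$. It corresponds to bandwidths proportional to $\theta_d^{-1/8}$. The upper bounds use familiar tools, and the main contribution is the matching lower bound.

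Section 2 states the results. Section 3 describes the polynomial-time selector, and Section 4 compares the rates in an example. All proofs are in the Appendix.

## 2 Theoretical Properties

### 2.1 The Error Criterion

Write $\langle u,v\rangle=n^{-1}\sum_i u_iv_i$, with norm $\|\cdot\|$, and identify functions with their values at the observations. The ordinary Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$. Let $\mu=E(Y)$ and $\nu=\sigma^2/n$. We assume throughout:

**(AS.I)** The $X_{di}$ are fixed points of $[0,1]$. The errors are independent $N(0,\sigma^2)$ with $\sigma>0$ known. Each $m_d'$ is absolutely continuous, and $\theta_d=\int_0^1 (m_d'')^2<\infty$.

Exact concurvity is allowed, so $\mu$ may have many decompositions (1). The upper bounds hold for each of them.

For $\tau\in[0,\infty)^D$, put $h_d=\tau_d^{-1/4}$ and

$$F_v(\tau)=\min_{g_1,\dots,g_D}\Big\{\Big\|v-\sum_d g_d\Big\|^2+\sum_d\tau_d^{-1}\int_0^1(g_d'')^2\Big\}. \tag{2}$$

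When $\tau_d=0$, the function $g_d$ must be linear and is not penalized. The minimizing sum for $v=Y$ is the additive cubic smoothing spline $W_hY$, also written $W_\tau Y$. As in [21], bandwidths are judged by the mean average squared error

$$\mathrm{MASE}(h)=E\|W_hY-\mu\|^2=\|(I-W_h)\mu\|^2+\nu\operatorname{tr}(W_h^TW_h).$$

For a selector $\hat h$, $\mathrm{MASE}(\hat h)$ denotes this function evaluated at $\hat h$. Let $\mathrm{df}(\tau)=D+\sum_d h_d^{-1}$.

**Theorem 2.1** *For the additive spline on any design,*

$$\mathrm{MASE}(h)\le F_\mu(\tau)+3\nu\,\mathrm{df}(\tau)\le\sum_d\big\{h_d^4\theta_d+3\nu(1+h_d^{-1})\big\},$$

*with the convention $\infty\cdot0=0$.*

The right side has the separable form that [21] derives under independence, with uncentered curvatures. It is minimized by $h_d\asymp(\nu/\theta_d)^{1/5}$. The plug-in formula therefore retains its guarantee under every kind of dependence, provided that the curvatures of a good decomposition are available.

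For $q>0$ define

$$\theta_{[q]}=\Big(\frac1D\sum_d\theta_d^{\,q}\Big)^{1/q},\qquad R_q=\nu D\big\{1+(\theta_{[q]}/\nu)^{1/5}\big\}.$$

We call $R_{1/5}=\nu D+\nu^{4/5}\sum_d\theta_d^{1/5}$ the *plug-in rate*. Comparison of $\ell_q$ quasi-norms gives

$$R_{1/5}\le R_{1/2}\le R_1,\qquad R_{1/2}\le D^{3/5}R_{1/5},\qquad R_1\le D^{4/5}R_{1/5}. \tag{3}$$

### 2.2 Three Selectors

Let $L(\tau)$ be the smallest $L\in\{1,2,4,\dots\}$ with $\sum_d\tau_d\le DL^4$. Each selector below minimizes $F_Y(\tau)+\mathrm{pen}(\tau)$ to within $\nu$.

| Selector | Range of $\tau$ | $\mathrm{pen}(\tau)$ | $q$ |
|---|---|---|---|
| exhaustive | $[0,\infty)^D$ | $140\nu\,\mathrm{df}(\tau)$ | $1/5$ |
| convex | $[0,\infty)^D$ | $140\nu D\{1+L(\tau)\}$ | $1/2$ |
| common | $\tau_1=\dots=\tau_D$ | $140\nu\,\mathrm{df}(\tau)$ | $1$ |

A selector is *fast* if it is a possibly randomized algorithm that runs in time polynomial in the length of its input. The input consists of a rational design, a rational $\sigma^2$, and the responses read to polynomially many digits.

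**Theorem 2.2** *There is an absolute constant $C$ such that, on every design, each of the three spline selectors satisfies*

$$E\,\mathrm{MASE}(\hat h)\le CR_q,\qquad E\|W_{\hat h}Y-\mu\|^2\le CR_q,$$

*with its own value of $q$. The convex selector is fast.*

The constant 140 is chosen for ease of proof. An upper bound for $\sigma$ may replace $\sigma$ in both the penalty and $R_q$.

### 2.3 A Lower Bound for Fast Selectors

The lower bound is conditional on the following hypothesis.

**(AS.II)** No bounded-error randomized algorithm decides whether a graph with vertex set $V$ contains a $k$-clique in time $\phi(k)|V|^c$, with $\phi$ computable and $c$ constant.

This is the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$. It follows from the randomized Exponential Time Hypothesis (Chen *et al.* [8]).

Call a design *gridded* if every covariate is distributed exactly uniformly over $\{1/J,2/J,\dots,1\}$, with $J$ divisible by 4. Let $E_dv$ be the vector of the $J$ averages of $v$ at the values of covariate $d$. A univariate smoother acts on these averages through a $J\times J$ matrix $S_h$. The backfitting equations are

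$$g_d=(I-\mathbf 1\mathbf 1^T/J)\,S_{h_d}E_d\Big(Y-\bar Y-\sum_{d'\ne d}g_{d'}\Big),\qquad W_hY=\bar Y+\sum_dg_d. \tag{4}$$

We set $\mathrm{MASE}(h)=\infty$ unless, for every $Y$, these equations are solvable and determine $W_hY$. For splines, (4) gives the fit (2).

Let $\psi=(1,-1,-1,1,1,-1,-1,1,\dots)\in\mathbb R^J$, and normalize inner products on the grid by $1/J$. We need only the following properties of the smoother.

**(AS.III)** $S_0=I$, and $S_\infty$ fits the least squares line. There are constants $A,c>0$ such that, for all large $J$:

(a) if $h\le A/J$, then $S_h$ has at least $cJ$ singular values of size at least $c$;

(b) if $h>A/J$, then $\langle\psi,S_h\psi\rangle\le1/2$.

Lemma A.4 verifies (AS.III) for cubic smoothing splines and for local linear regression with the Epanechnikov kernel. In the latter case, a window containing only one grid point returns the average at that point.

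We measure dependence by

$$\rho=\max_{d\ne d'}\ \max_{x,x'}\Big|\frac{f_{dd'}(x,x')}{f_d(x)f_{d'}(x')}-1\Big|,$$

where the $f$'s are empirical frequencies and $x,x'$ range over the observed values. The bivariate theory in [21] requires the population version of $\rho$ to be below 1.

**Theorem 2.3** *Assume (AS.II) and (AS.III). Fix $\delta>0$, a rational $\gamma\in(0,1]$, and any fast selector. For arbitrarily large $D$, there is a model (1) on a gridded design, with $n$ polynomial in $D$ and $\rho\le\min(1/3,D^{\gamma-1})$, such that with probability at least $1/2$,*

$$\mathrm{MASE}(\hat h)\ \ge\ D^{-\delta}\max\Big\{R_{1/2},\ \ D^{3\gamma/5}R_{1/5},\ \ D^{\gamma}\inf_{h\in[0,\infty]^D}\mathrm{MASE}(h)\Big\}. \tag{5}$$

*This remains true if the selector is also given the vector $\mu$.*

Since $\mu$ may be revealed, the obstacle is purely computational. It applies to every polynomial-time implementation of plug-in rules, cross-validation or likelihood methods.

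Define the *price* of a spline selector as the supremum of $E\,\mathrm{MASE}(\hat h)/R_{1/5}$ over all models with $D$ covariates. Theorem 2.2, inequality (3) and Theorem 2.3 with $\gamma=1$ give the exact exponent.

**Corollary 2.1** *The exhaustive selector has bounded price, and the convex selector has price $O(D^{3/5})$. Under (AS.II), no fast selector has price $O(D^a)$ for any $a<3/5$.*

### 2.4 Weakly Dependent Covariates

With $\gamma$ small, Theorem 2.3 gives a polynomial loss even though $\rho\le D^{-1+\gamma}$. The exponent $-1$ is the threshold.

**Theorem 2.4** *There is a fast spline selector with $E\,\mathrm{MASE}(\hat h)\le CR_{1/5}$ on every design with $\rho\le1/(2D)$. Here $C$ is an absolute constant.*

Because $\rho$ is empirical, this condition is informative for replicated or binned covariates, such as those in Theorem 2.3.

### 2.5 Extension to Arbitrary Estimators

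Theorem 2.3 concerns methods that fit the model with one bandwidth per covariate. Under an average-case hypothesis, the order $1/2$ is also the boundary for unrestricted estimators.

Let $k=\lceil\sqrt D\rceil$. Draw $v\in\mathbb R^{D+1}$ with first coordinate $-(k+1)^{-1/2}$. Give $k$ other uniformly chosen coordinates the values $\pm(k+1)^{-1/2}$ with random signs, and set the rest to zero.

**(AS.IV)** For every $\delta\in(0,0.1]$, no polynomial-time test based on $\lfloor D^{1-\delta}\rfloor$ samples distinguishes $N(0,I-\frac{k+1}{k+2}vv^T)$, with $v$ drawn once and hidden, from $N(0,I)$ with error probabilities tending to zero.

This is a special case of the sparse principal component assumption of Buhai *et al.* [6], and we use their model of real-valued inputs. Its connection with regression is due to them and to Kelner *et al.* [15].

**Theorem 2.5** *Assume (AS.IV). Let $1/5\le q<1/2$ and $0\le a<(1-2q)/(2+8q)$. No polynomial-time estimator $\hat\mu$ satisfies $E\|\hat\mu-\mu\|^2\le CD^aR_q$ on all designs, for any constant $C$.*

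At $q=1/5$ this excludes exponents below $1/6$. We do not determine the exact exponent for unrestricted estimators.

## 3 Bandwidth Selection Algorithm

Let $P$ be the orthogonal projection that removes the constant and the $D$ linear terms, and put

$$K_d=\frac1n P\Big[\int_0^1(X_{di}-t)_+(X_{di'}-t)_+\,dt\Big]_{i,i'}P,\qquad K_\tau=\sum_d\tau_dK_d.$$

Write $g_d$ as a linear function plus $\int_0^1(x-t)_+g_d''(t)\,dt$. This turns (2) into a ridge regression, so

$$I-W_\tau=(I+K_\tau)^{-1}P,\qquad F_v(\tau)=\langle Pv,(I+K_\tau)^{-1}Pv\rangle. \tag{6}$$

In particular, $F_Y$ is convex in $\tau$. The convex selector is computed as follows.

1. List the $L\in\{1,2,4,\dots\}$ with $140\nu D(L-1)\le\|Y\|^2$.
2. For each $L$, minimize $F_Y$ to within $\nu/2$ over the simplex $\{\tau\ge0:\sum_d\tau_d\le DL^4\}$.
3. Keep the solution with the smallest $F_Y(\tau)+140\nu D(1+L)$, and fit the model with $\hat h_d=\hat\tau_d^{-1/4}$.

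Values of $L$ omitted in Step 1 cannot improve on $\tau=0$. The number retained is polynomial in the input length. By (6), $F_Y$ and its gradient can be computed in rational arithmetic, and each partial derivative is at most $\|Y\|^2$ in absolute value. Step 2 therefore takes polynomial time by the ellipsoid method (Grötschel *et al.* [11]). Rounding $Y$ to $Y'$ changes $F_Y$ by at most $\|Y-Y'\|(\|Y\|+\|Y'\|)$, which the remaining tolerance absorbs.

Step 2 is a version of the COSSO program of Lin and Zhang [19]. Corollary 2.1 shows that, under (AS.II), this program has the best worst-case exponent of any fast selector.

## 4 Example

Suppose that $s$ components have curvature $\theta$ and the others are linear. Apart from the term $\nu D$, the three rates are $\nu^{4/5}\theta^{1/5}$ times the following factors.

| exhaustive | convex | common |
|---|---|---|
| $s$ | $s^{2/5}D^{3/5}$ | $s^{1/5}D^{4/5}$ |

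The models constructed for Theorem 2.3 are of this form, with sinusoids as the nonzero components and $s$ about $D^{1-\gamma}$. At each such sparsity exponent, the middle entry is thus the best guarantee for a fast selector, up to an arbitrarily small power of $D$. These are worst-case statements for growing $D$, and they are consistent with the good bivariate simulation results in [21].

## A Appendix: Proofs

**Proof of Theorem 2.1:** We first bound the eigenvalues of $K_d$, using a partition in the manner of Birman and Solomyak [5]. For an integer $l\ge1$, place knots at the points $j/l$ and at the empirical $j/l$ quantiles of covariate $d$, for $0<j<l$. Each resulting open interval $I$ has length at most $1/l$ and contains at most $n/l$ observations.

On $I$, the error of linear interpolation of $g$ is at most $l^{-3/2}(\int_I g''^2)^{1/2}$. Its squared empirical norm is therefore at most $l^{-4}\int_0^1 g''^2$. After $P$ is applied, the interpolants span at most $2l-2$ dimensions. Hence the $(2l-1)$th largest eigenvalue of $K_d$ is at most $l^{-4}$, and

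$$\operatorname{tr}\{\tau_dK_d(I+\tau_dK_d)^{-1}\}\le2\sum_{l\ge1}\frac{\tau_d}{\tau_d+l^4}\le3\tau_d^{1/4}.$$

Since $(I+K_\tau)^{-1}\preceq(I+\tau_dK_d)^{-1}$, equation (6) gives

$$\operatorname{tr}W_\tau\le1+D+3\sum_d\tau_d^{1/4}\le3\,\mathrm{df}(\tau). \tag{7}$$

Also $0\preceq W_\tau\preceq I$. Thus the squared bias is at most $F_\mu(\tau)$ and the variance is at most $\nu\operatorname{tr}W_\tau$. Inserting the true components in (2) gives $F_\mu(\tau)\le\sum_d\theta_d/\tau_d$. ■

The next lemma uses the weighted union bound of Barron *et al.* [1].

**Lemma A.1** *Let $\varepsilon$ be centered Gaussian with covariance at most $\sigma^2I$, and suppose $\mathrm{pen}\ge140\nu\,\mathrm{df}$. Fix $\tau$, and suppose that $F_Y(\hat\tau)+\mathrm{pen}(\hat\tau)\le F_Y(\tau)+\mathrm{pen}(\tau)+\nu$. Then*

$$E\{F_\mu(\hat\tau)+\mathrm{pen}(\hat\tau)\}\le3\{F_\mu(\tau)+\mathrm{pen}(\tau)\}+42\nu,$$

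*and $E\|W_{\hat\tau}\varepsilon\|^2\le E\,\mathrm{pen}(\hat\tau)+4\nu$.*

**Proof:** By (2),

$$\Xi(\tau):=\langle\varepsilon,W_\tau\varepsilon\rangle=\sup_{g=\sum g_d}\Big\{2\langle\varepsilon,g\rangle-\|g\|^2-\sum_d\tau_d^{-1}\int g_d''^2\Big\}. \tag{8}$$

This is increasing in each $\tau_d$. The variable $\Xi(\tau)/\nu$ is a weighted sum of independent $\chi_1^2$ variables, with weights in $[0,1]$ summing to at most $\operatorname{tr}W_\tau$. Hence $E\exp\{\Xi(\tau)/(4\nu)\}\le\exp(\operatorname{tr}W_\tau/2)$.

For a vector $l$ of positive integers and $\tau_d=l_d^4$, (7) gives $\operatorname{tr}W_\tau\le5|l|_1$. Therefore

$$\Pr\{\Xi(\tau)>14\nu|l|_1+t\}\le e^{-|l|_1-t/(4\nu)}.$$

We have $\sum_le^{-|l|_1}\le1$. Rounding an arbitrary $\tau'$ up to $l_d=\lfloor\tau_d'^{1/4}\rfloor+1$ now shows that

$$\Xi(\tau')\le14\nu\,\mathrm{df}(\tau')+\zeta\quad\text{for all }\tau', \tag{9}$$

for a random variable $\zeta\ge0$ with $E\zeta\le4\nu$. This proves the second assertion.

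For the first, let $g=W_{\hat\tau}\mu-W_\tau\mu$. The expansion

$$F_Y(\tau)=F_\mu(\tau)+2\langle\varepsilon,(I-W_\tau)\mu\rangle+\|\varepsilon\|^2-\Xi(\tau)$$

yields

$$F_\mu(\hat\tau)+\mathrm{pen}(\hat\tau)\le F_\mu(\tau)+\mathrm{pen}(\tau)+\nu+\Xi(\hat\tau)+2\langle\varepsilon,g\rangle.$$

Let $\tau'$ be the coordinatewise maximum of $\hat\tau$ and $\tau$, and let $g_d$ be the difference of the two fitted $d$th components. Then

$$\|g\|^2+\sum_d(\tau_d')^{-1}\int g_d''^2\le2F_\mu(\hat\tau)+2F_\mu(\tau).$$

Applying (8) to $g/4$ gives $2\langle\varepsilon,g\rangle\le4\Xi(\tau')+\{F_\mu(\hat\tau)+F_\mu(\tau)\}/2$. By (9),

$$\Xi(\hat\tau)+4\Xi(\tau')\le5\Xi(\tau')\le\{\mathrm{pen}(\hat\tau)+\mathrm{pen}(\tau)\}/2+5\zeta.$$

Rearrange and take expectations. ■

**Proof of Theorem 2.2:** Jensen's inequality gives $\mathrm{df}(\tau)\le D\{1+L(\tau)\}$, so Lemma A.1 applies to all three selectors. Put $l=(\theta_{[q]}/\nu)^{1/5}$ and compare with

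$$\tau_d=l^4(\theta_d/\theta_{[q]})^{1-q},$$

or with $\tau=0$ if all curvatures vanish. Then $F_\mu(\tau)\le D\theta_{[q]}/l^4=\nu Dl$.

For $q=1/5$ the average of $\tau_d^{1/4}$ is $l$. For $q=1/2$ the average of $\tau_d$ is $l^4$. For $q=1$ every $\tau_d$ equals $l^4$. In each case $\mathrm{pen}(\tau)\le280R_q$.

The bounds follow from Lemma A.1, Theorem 2.1 and the inequality $\|W_{\hat\tau}Y-\mu\|^2\le2F_\mu(\hat\tau)+2\|W_{\hat\tau}\varepsilon\|^2$. The running time was established in Section 3. ■

The lower bound needs a linear system with a nearly maximal sparsity gap that is also stable under perturbation. Expanding graphs were used to obtain polynomial gaps by Umans [23], and fingerprints of a witness appear in the parameterized reductions of Karthik *et al.* [14]. The passage from expansion to an $\ell_1$ inequality follows the idea of Berinde *et al.* [3].

We use Theorem 3.3 of Guruswami *et al.* [13], which states the following. Let $\mathcal P$ be the set of polynomials of degree less than $\lambda$ over $\mathbb F_Q$, and fix an irreducible polynomial $\pi$ of degree $\lambda$. For positive integers $\eta,\ell$ and $u\in\mathbb F_Q$, put

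$$\Phi_u(f)=\big((f^{\eta^i}\bmod\pi)(u)\big)_{0\le i<\ell}.$$

Then

$$\sum_u|\Phi_u(S)|\ge\{Q-(\lambda-1)(\eta-1)\ell\}\,|S|\quad\text{for all }S\subset\mathcal P\text{ with }|S|\le\eta^\ell. \tag{10}$$

When $Q$ and $\eta$ are powers of 2, each $\Phi_u$ is $\mathbb F_2$-linear, as observed by Cheraghchi [9].

**Lemma A.2** *Fix an integer $r\ge1$. Given positive integers $p,b$, put $B=2^b$. One can construct a power of two $Q$ with $8p\le Q\le\{16p(2b+1)^2\}^{r+1}$, an $\mathbb F_2$-vector space $G$ with $|G|\le B^{r+1}Q^3$, and maps $H_u:\mathbb F_2^b\to G$ for $u\in\mathbb F_Q$, with the following property. Every $w:G\times\mathbb F_2^b\to[0,\infty)$ with at most $B^r$ nonzero values satisfies*

$$\sum_u\sum_{f\in G}\max_z w\big(f+H_u(z),z\big)\ge\Big(1-\frac1{8p}\Big)Q\,|w|_1. \tag{11}$$

*The construction takes time polynomial in $BQ$.*

**Proof:** Take

$$j=\lceil\log_2\{8p(2b+1)^2\}\rceil,\quad\eta=2^{rj},\quad Q=2^{(r+1)j},\quad\ell=\lceil b/j\rceil,\quad\lambda=\ell+\lceil b/\log_2Q\rceil+1.$$

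Then $\lambda\eta\ell\le Q/(8p)$, $\eta^\ell\ge B^r$, and $Q^{\ell+1}B\le|\mathcal P|\le B^{r+2}Q^3$.

Choose $\mathbb F_2$-linear functionals $\varphi_1,\dots,\varphi_b$ on $\mathcal P$ successively, so that for every $u$,

$$\varphi_i\notin(\ker\Phi_u)^\perp+\operatorname{span}(\varphi_1,\dots,\varphi_{i-1}).$$

This excludes at most $Q^{\ell+1}2^{b-1}<|\mathcal P|$ functionals. Both these functionals and $\pi$ can be found by enumeration.

The map $\varphi=(\varphi_1,\dots,\varphi_b)$ sends every $\ker\Phi_u$ onto $\mathbb F_2^b$. Choose $\iota_u(z)\in\ker\Phi_u$ with $\varphi(\iota_u(z))=z$, and set

$$G=\ker\varphi,\qquad H_u(z)=\iota_0(z)+\iota_u(z).$$

The map $(f,z)\mapsto f+\iota_0(z)$ is a bijection from $G\times\mathbb F_2^b$ onto $\mathcal P$. Moreover, $\Phi_u(f+H_u(z))=\Phi_u(f+\iota_0(z))$. By (10), every set $S$ of at most $B^r$ pairs therefore satisfies

$$\sum_u\big|\{f+H_u(z):(f,z)\in S\}\big|\ge\Big(1-\frac1{8p}\Big)Q|S|.$$

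Apply this to $S=\{w>t\}$ and integrate over $t>0$. ■

**Lemma A.3** *Fix an integer $r\ge1$ and a constant $B_0$. From a graph with vertex set $V$ and an integer $k\ge3$, one can compute in time $\phi(k)|V|^{O(1)}$ a power of two $B\ge B_0$, an integer $1\le s\le B$, and a $\{0,\pm1\}$-matrix $\Lambda$ with $N=B^{r+3}$ columns, such that:*

*(i) Each row has between 1 and $B$ nonzero entries. The rows fall into $B$ possibly empty classes, and rows in one class have disjoint supports.*

*(ii) If the graph has a $k$-clique, then $\Lambda x=0$ for some $x\in\{0,1\}^N$ with exactly $s$ ones.*

*(iii) Otherwise, $|x|_1\le|\Lambda x|_1$ for every real $x$ with at most $B^r$ nonzero entries.*

**Proof:** We may assume that the graph has an edge. Let $e$ range over the $p=\binom k2$ pairs from $\{1,\dots,k\}$. Apply Lemma A.2 with the smallest $b$ for which

$$B\ge\max(B_0,\ |V|^2,\ p^2Q^{p+2}).$$

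For fixed $k$, $Q$ grows polynomially in $b$. Such a $b$ therefore exists, with $B$ at most $|V|^2$ times a computable function of $k$.

Encode the set $\mathcal A$ of ordered pairs of adjacent vertices in $\mathbb F_2^b$. For $e=\{i<i'\}$, we read $z\in\mathcal A$ as assigning vertices $z(i)$ and $z(i')$ to $i$ and $i'$.

*Variables.* For $t=(t_e)\in\mathbb F_Q^p$, let $t_{-e}$ omit coordinate $e$. Introduce one table of variables $x_{e,t_{-e}}(f,z)$, indexed by $G\times\mathcal A$, for each $e$ and $t_{-e}$. There are $s=pQ^{p-1}\le B$ tables, and at most $pQ^{p+2}B^{r+2}\le N$ variables. Write

$$\tilde x_{e,t}(f,z)=x_{e,t_{-e}}\big(f+H_{t_e}(z),z\big).$$

*Rows.* For each $t$, each two distinct pairs $e,e'$ with a common element $i$, each $f\in G$ and each $v\in V$, include the row

$$\sum_{z:\,z(i)=v}\tilde x_{e,t}(f,z)-\sum_{z:\,z(i)=v}\tilde x_{e',t}(f,z).$$

Discard zero rows. Each remaining row has at most $2|V|\le B$ entries. Rows with the same $(t,\{e,e'\})$ have disjoint supports, which gives fewer than $B$ classes.

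Pad to exactly $N$ columns. For each added variable, include a row consisting of that variable alone, and put these rows in one further class. This proves (i). The padding does not affect (ii) or (iii), so we ignore it below.

*Proof of (ii).* Let $z_e$ be the edges of a clique. In table $(e,t_{-e})$, place a single 1 at

$$\Big(\sum_{e'\ne e}H_{t_{e'}}(z_{e'}),\ z_e\Big).$$

Then $\tilde x_{e,t}$ has its 1 at $f=\sum_{e'}H_{t_{e'}}(z_{e'})$, which does not depend on $e$. Every row vanishes.

*Proof of (iii).* Fix $t$ and $f$. For each $e$, let $z_e$ maximize $|\tilde x_{e,t}(f,z)|$, and call the maximum $a_e$. Let $U_{t,f}$ be the sum over $e$ of the absolute values of all remaining entries of $\tilde x_{e,t}(f,\cdot)$. Let $\Delta_{t,f}$ be the sum of the absolute values of the coordinates of $\Lambda x$ with this $t$ and $f$. Put $\omega=U_{t,f}+\Delta_{t,f}$.

If $e$ and $e'$ share $i$, the triangle inequality gives $|a_e-a_{e'}|\le\omega$. If in addition $z_e(i)\ne z_{e'}(i)$, it gives $a_e+a_{e'}\le\omega$.

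Some such disagreement occurs, since otherwise the $z_e$ would form a clique. Any two pairs are joined by at most two steps between intersecting pairs. Hence $a_e\le3\omega$ for every $e$, and

$$\sum_e\sum_z|\tilde x_{e,t}(f,z)|\le4p\,(U_{t,f}+\Delta_{t,f}).$$

Sum over $t$ and $f$. The left side becomes $Q|x|_1$, and $\sum\Delta_{t,f}=|\Lambda x|_1$. The table $x_{e,t_{-e}}$ does not depend on $t_e$, so (11) applies to its absolute value with $u=t_e$. This gives $\sum U_{t,f}\le Q|x|_1/(8p)$. Consequently,

$$Q|x|_1\le\tfrac12Q|x|_1+4p|\Lambda x|_1.$$

Since $Q\ge8p$, (iii) follows. ■

**Proof of Theorem 2.3:** Choose $r$ with $6/(r+3)\le\delta/2$. Apply Lemma A.3 to a given graph, with a large constant $B_0$. By (i), $\Lambda$ has at most $BN$ rows and operator norm at most $B$.

Let $M\ge4$ be the smallest power of 4 with $M^\gamma\ge2N^{1-\gamma}$. Set $D=NM$ and $J=N$. Then

$$M-1\ge D^{1-\gamma},\qquad N\ge D^\gamma/8. \tag{12}$$

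Index the covariates by $d=(a,u)$, where $a$ is a column of $\Lambda$ and $u\in\mathbb F_M$.

*Step 1: the design.* We describe a random observation on a finite uniform sample space. The design lists every point of that space.

The construction uses families of pairwise independent uniform variables on sets whose size is a power of two. Such a family has a sample space of polynomial size: evaluate a random affine function over a sufficiently large field of characteristic 2, and keep the required number of bits. Different families and choices below are independent of one another.

First draw $w\in\{0,\pm1\}^N$. With probability $1/N$, take $w=\xi\mathbf 1$ for a random sign $\xi$, and call the observation *special*. Otherwise, choose one of the $B$ classes uniformly, and let $w$ be the sum of its rows multiplied by pairwise independent signs. Then $Ew=0$.

Next fix functions $v_{-1},v_0,v_1:\mathbb F_M\to\{\pm1\}$ whose sums are $-\sqrt M$, $0$ and $\sqrt M$. Draw $\chi_0$ uniformly from $\mathbb F_M\setminus\{0\}$, and draw pairwise independent uniform $\chi_a\in\mathbb F_M$. Put

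$$Z_{a,u}=v_{w_a}(\chi_0u+\chi_a).$$

Then $\sum_uZ_{a,u}=\sqrt Mw_a$. Conditionally on the first stage, $Z_{a,u}$ has mean $w_a/\sqrt M$, and

$$E(Z_{a,u}Z_{a',u'})=\begin{cases}w_aw_{a'}/M,&a\ne a',\\ (w_a^2-1)/(M-1),&a=a',\ u\ne u'.\end{cases}$$

The matrix $\Gamma=(\langle Z_d,Z_{d'}\rangle)$ thus has unit diagonal and off-diagonal entries at most $1/(M-1)$ in absolute value.

Finally, choose $X_d$ uniformly among the $J/2$ grid points at which $\psi=Z_d$, using pairwise independent indices. The design is gridded, $n$ is polynomial in $D$, and

$$f_{dd'}(j/J,j'/J)=J^{-2}(1+\Gamma_{dd'}\psi_j\psi_{j'}). \tag{13}$$

By (12), $\rho\le\min(1/3,D^{\gamma-1})$.

Take $\sigma^2=n/J$, so that $\nu=1/J$. Let $\mu$ equal $\sqrt M\,Ns\,\xi$ at special observations and zero elsewhere. All of this can be computed without knowing whether there is a clique.

For $\beta\in\mathbb R^D$, let $\bar\beta_a=M^{-1}\sum_u\beta_{a,u}$. The moments above give

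$$\Big\|\mu-\sum_d\beta_dZ_d\Big\|^2=\frac MN\Big(Ns-\sum_a\bar\beta_a\Big)^2+\Big(1-\frac1N\Big)\frac MB|\Lambda\bar\beta|^2+\sum_ac_a\sum_u(\beta_{a,u}-\bar\beta_a)^2, \tag{14}$$

where $c_a=1+(1-Ew_a^2)/(M-1)\in[1,4/3]$. The same identity holds with $\mu$ and $Ns$ both deleted. It follows that $\Gamma\preceq2B\,I$.

For a set $T$ of covariates, define

$$\Psi(T)=|T|+\min_{\beta}\Big\|\mu-\sum_{d\in T}\beta_dZ_d\Big\|^2.$$

This can be computed exactly in polynomial time.

*Step 2: if there is no clique, then $\Psi(T)\ge D/(36B^3)$ for every $T$.* Suppose not. Take a minimizing $\beta$, set to zero outside $T$, and write the value of (14) as $M\omega$. Then $\omega<N/(36B^3)$.

Call $a$ *heavy* if more than half of the indices $(a,u)$ lie in $T$. At most $2|T|/M\le B^r$ columns are heavy. Let $x$ equal $\bar\beta$ on heavy columns and zero elsewhere. For any other column, $\sum_u(\beta_{a,u}-\bar\beta_a)^2\ge M\bar\beta_a^2/2$. Thus (14) implies

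$$\Big|Ns-\sum_a\bar\beta_a\Big|\le\sqrt{N\omega},\qquad|\Lambda\bar\beta|\le\sqrt{2B\omega},\qquad|\bar\beta-x|\le\sqrt{2\omega}.$$

Hence $|\Lambda x|\le3B\sqrt\omega$. By Lemma A.3(iii),

$$|x|_1\le\sqrt{BN}\,|\Lambda x|\le3B^{3/2}\sqrt{N\omega}.$$

We reach the contradiction

$$N\le Ns\le(1+\sqrt2+3B^{3/2})\sqrt{N\omega}\le6B^{3/2}\sqrt{N\omega}<N.$$

*Step 3: the rates when there is a clique.* Take $x$ from Lemma A.3(ii), and put $y_{a,u}=Nx_a$. By (14), $\mu=\sum_dy_dZ_d$. Model (1) therefore holds with

$$m_d(t)=\sqrt2\,y_d\cos(\pi Jt/2-\pi/4),\qquad\theta_d=(\pi J/2)^4y_d^2.$$

A fraction $s/N$ of the $y_d$ equal $N$, so

$$R_q=D\big\{N^{-1}+(\pi/2)^{4/5}N^{2/5}(s/N)^{1/(5q)}\big\}.$$

Now choose $h_d=0$ where $y_d\ne0$, and $h_d=\infty$ elsewhere. Equations (4) become the normal equations for projection onto a space that contains $\mu$ and has dimension at most $1+D+MsJ$. Altogether,

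$$\max\Big\{R_{1/2},\ N^{3/5}R_{1/5},\ N\inf_h\mathrm{MASE}(h)\Big\}\le3BD. \tag{15}$$

*Step 4: good bandwidths give a small $\Psi$.* Still assuming that there is a clique, let $T(h)=\{d:h_d\le A/J\}$. We claim that

$$\Psi(T(h))\le9B^2\,\mathrm{MASE}(h). \tag{16}$$

We may assume that the MASE is finite, and choose a solution of (4) that is linear in $Y$. Write $T=T(h)$. By (13), a centered function $g$ of covariate $d'\ne d$ satisfies

$$E_dg=\Gamma_{dd'}\langle\psi,g\rangle\psi. \tag{17}$$

Let $\mathcal U\subset\mathbb R^J$ be the orthogonal complement of $\mathbf 1$ and $\psi$, with projection $P_{\mathcal U}$. Let $\mathcal U_d$ be the corresponding space of functions of covariate $d$. By (17), $\mathcal U_d$ is orthogonal to every function of any other single covariate.

Consider first the variance. If $Y\in\mathcal U_d$ corresponds to $g\in\mathcal U$, then (4) and (17) show that the $\mathcal U_d$-part of $W_hY$ is

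$$P_{\mathcal U}S_{h_d}\{g-l(g)\psi\}$$

for a linear functional $l$. Extended by zero on $\operatorname{span}(\mathbf 1,\psi)$, this map differs from $S_{h_d}$ by a matrix of rank at most 5. For $d\in T$, it therefore has at least $cJ-5$ singular values of size at least $c$. The spaces $\mathcal U_d$ are mutually orthogonal, so for large $B_0$,

$$\nu\operatorname{tr}(W_h^TW_h)\ge c^3|T|/2\ge|T|/(9B^2). \tag{18}$$

For the bias, solve (4) with $Y=\mu$. Put $\beta_d=\langle\psi,g_d\rangle$ and $\Delta=\|(I-W_h)\mu\|$. Orthogonality gives

$$(y-\beta)^T\Gamma(y-\beta)\le\Delta^2.$$

With $\kappa_d=\langle\psi,S_{h_d}\psi\rangle$, equations (4) and (17) give

$$\beta_d=\kappa_d\big[\{\Gamma(y-\beta)\}_d+\beta_d\big].$$

For $d\notin T$ we have $\kappa_d\le1/2$, and hence $|\kappa_d/(1-\kappa_d)|\le1$. Therefore

$$\sum_{d\notin T}\beta_d^2\le|\Gamma(y-\beta)|^2\le2B\Delta^2.$$

It follows that $\|\sum_{d\notin T}\beta_dZ_d\|\le2B\Delta$, and so $\|\mu-\sum_{d\in T}\beta_dZ_d\|\le3B\Delta$. Together with (18), this proves (16).

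*Step 5: conclusion.* By (12), (15) and the choice of $r$, the right side of (5) is at most $D/(324B^5)$ once $B_0$ is large. Suppose that, for all large $D$, inequality (5) fails with probability greater than $1/2$ on every model in Step 3.

Given a graph, construct the design, $\mu$ and $\sigma^2$. Simulate the rounded responses to within total variation distance $1/4$, and run the selector. Accept if

$$\Psi(T(\hat h))<D/(36B^3).$$

By Step 2, this procedure never accepts a graph without a $k$-clique. By (16), it accepts a graph with one with probability at least $1/4$. Its running time is polynomial in $B$. A constant number of repetitions contradicts (AS.II). ■

**Lemma A.4** *Cubic smoothing splines and Epanechnikov local linear smoothers satisfy (AS.III).*

**Proof:** The conditions at $h=0$ and $h=\infty$ hold by definition.

For splines,

$$\langle v,S_hv\rangle=\max_g\Big\{2\langle v,g\rangle-\|g\|^2-h^4\int g''^2\Big\}.$$

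Any $v$ has an interpolant made of disjoint bumps with $\int g''^2\le CJ^4\|v\|^2$. Optimizing over its multiples shows that, for $h\le A/J$, every eigenvalue is at least $(1+CA^4)^{-1}$. This gives (a).

On each block of four grid points, $g_1-g_2-g_3+g_4$ is a difference of two increments. Hence $|\langle\psi,g\rangle|\le J^{-2}\int|g''|$, and so $\langle\psi,S_h\psi\rangle\le(hJ)^{-4}$. This gives (b).

For local linear smoothers, take $A$ to be an integer. If $h\le A/J$, each row sums to one and is supported within $A$ positions of the diagonal. Rows spaced $2A+1$ apart are orthogonal and have norm at least $(2A+1)^{-1/2}$. This gives (a).

For (b), put $h'=\min(h,1)$ and $u_j=(j/J-x)/h'$. The weights at a grid point $x$ are

$$(Jh')^{-1}K(u_jh'/h)(a_0+a_1u_j),$$

where $(a_0,a_1)$ is the first row of the inverse of

$$(Jh')^{-1}\sum_jK(u_jh'/h)(1,u_j)^T(1,u_j).$$

The $u_j$ cover $[0,1/4]$ or $[-1/4,0]$ with spacing $1/(Jh')$, and the kernel is bounded below there. Thus $a_0$ and $a_1$ are bounded once $Jh'$ is large. The weights vanish for $|u_j|>1$, and their maximum and total variation are $O\{1/(Jh')\}$. The partial sums of $\psi$ are bounded by one. Summation by parts gives $|(S_h\psi)(x)|\le C/(Jh')$, which is at most $1/2$ for large $A$ and $J$. ■

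**Proof of Theorem 2.4:** Centered functions of different covariates satisfy $|\langle g_d,g_{d'}\rangle|\le\rho\|g_d\|\|g_{d'}\|$. Hence

$$\tfrac12\sum_d\|g_d\|^2\le\Big\|\sum_dg_d\Big\|^2\le\tfrac32\sum_d\|g_d\|^2. \tag{19}$$

Center the $m_d$. Fit the additive model by least squares, treating each covariate as a factor. By (19), the $d$th centered component is unique and equals $m_d$ plus Gaussian noise with covariance at most $2\sigma^2I$.

Apply the convex selector to this component alone, with one covariate and variance $2\sigma^2$. Write $F^{(d)}$ for the univariate version of (2). Lemma A.1 gives

$$E\big\{F^{(d)}_{m_d}(\hat\tau_d)+\nu(1+\hat\tau_d^{1/4})\big\}\le C(\nu+\nu^{4/5}\theta_d^{1/5}).$$

By (19), $F_\mu(\hat\tau)\le\frac32\sum_dF^{(d)}_{m_d}(\hat\tau_d)$. Sum over $d$ and apply Theorem 2.1. ■

**Proof of Theorem 2.5:** Suppose that such an estimator exists. Choose $\delta\in(0,0.1]$ and $b$ with $a+\delta<b<(1-2q)/(2+8q)$. Put $N=\lfloor D^{1-\delta}\rfloor$ and $J=\lceil D^b\rceil$.

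Under the spiked law in (AS.IV), the precision matrix is $I+(k+1)vv^T$. The first coordinate $Z_0$ therefore equals $\sum_{d=1}^D\beta_dZ_d$ plus independent $N(0,1/2)$ noise. Here $k$ coefficients equal $\pm1/2$ and the others vanish.

Place the sample to be tested at a uniformly chosen position among $J$ batches of size $N$. Simulate the other batches from the spiked law with independent spikes. Declare the null if any covariate value has $|Z_d|>\log D$, an event of probability $o(1)$.

Convert each observation in batch $j$ to

$$X_d=\frac{j-1/2+Z_d/(4\log D)}{J},\qquad Y=Z_0+\xi,$$

where the $\xi$ are fresh standard normal variables.

Fix a smooth $\varphi$ supported in $(-1/2,1/2)$ with $\varphi(t)=t$ for $|t|\le1/4$. In the spiked case, conditionally on the covariates and spikes, model (1) holds with $n=JN$, $\sigma^2=3/2$ and

$$m_d(x)=4\log D\sum_j\beta_d^{(j)}\varphi(Jx-j+1/2).$$

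Let $n_d$ count the batches with $\beta_d^{(j)}\ne0$. Then $\theta_d/\nu\le C(\log D)^2J^4Dn_d$ and $\sum_dn_d^q\le kJ$. Consequently,

$$\theta_{[q]}/\nu\le C(\log D)^2J^{4+1/q}D^{1-1/(2q)}\to0,$$

and $D^aR_q=O(D^{a+\delta-b})\to0$.

In the spiked case, the position of the tested batch is independent of the pooled data. The estimator's average squared error on that batch therefore also tends to zero in probability. Using inner products averaged over that batch, declare a spike if

$$\langle\hat\mu,Z_0-\xi\rangle>\|\hat\mu\|/4.$$

In the spiked case the left side tends to $1/2$ and $\|\hat\mu\|^2$ tends to $1/2$, so the test succeeds with probability tending to one.

Under the null, $Z_0-\xi$ is independent of the estimator's entire input. The left side is then conditionally $N(0,2\|\hat\mu\|^2/N)$, and the error probability again tends to zero. This contradicts (AS.IV). ■
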